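\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumptionalt}{Assumption}
\newenvironment{assumptionp}[1]{\renewcommand\theassumptionalt{#1}\assumptionalt}{\endassumptionalt}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\IS}{I_{\rm Stein}}
\newcommand{\op}{{\rm op}}
\newcommand{\HS}{{\rm HS}}
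\newcommand{\rmd}{\mathrm d}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bX}{\mathbf X}

\title{Stein Variational Gradient Descent under $(L_0,L_1)$-Smoothness Alone:\\ From the Population Limit to Finitely Many Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein Variational Gradient Descent (SVGD) approximates a distribution $\pi\propto e^{-V}$ by interacting particles. Sun, Karagulyan and Richt\'arik proved a descent lemma for its population limit under three hypotheses on the target: $(L_0,L_1)$-smoothness, a transport inequality, and polynomial growth of $\nabla V$. We remove the last two, and we weaken the first to an exponential moment of the local Hessian norm under $\pi$. Under the same condition we analyze the algorithm with $N$ particles, which they left open. With a step-size independent of $N$, its average Stein Fisher information is $\cO(1/N)$ after $N$ iterations, with high probability. The best earlier bound of this order requires a bounded Hessian and $N^2$ iterations. We also show that the linear growth allowed by $(L_0,L_1)$-smoothness is the limit for such a descent lemma: any superlinear bound on $\|\nabla^2V\|$ in terms of $\|\nabla V\|$ admits a strongly convex counterexample.
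\end{abstract}

\section{Introduction}\label{sec:intro}

Much of Bayesian computation consists of integrating against a distribution on $\R^d$ of the form
\[
\pi(x)=e^{-V(x)},
\]
where one can evaluate the gradient of the potential $V$. We include the unknown normalizing constant in $V$, which does not affect $\nabla V$. The target is the unique minimizer of the Kullback--Leibler divergence $\KL(\cdot\mid\pi)$, so samplers can be designed and analyzed as descent methods on probability measures. Such analyses usually assume that $\nabla^2V$ is bounded. This fails for quartic potentials, Poisson regression, matrix factorization and many Gaussian mixtures. We study Stein Variational Gradient Descent (SVGD) on a class of targets that contains all of these.

\subsection{SVGD}

SVGD is due to Liu and Wang \cite{LW}, and its population limit was first analyzed in \cite{Liu}. For $L$-smooth potentials, Korba et al.\ \cite{Korba} proved a descent lemma under a bound along the trajectory, and Salim et al.\ \cite{Salim} replaced that bound by Talagrand's $\mathrm T_1$ inequality.

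Our starting point is the main theorem of Sun, Karagulyan and Richt\'arik \cite{SKR}. It allows $(L_0,L_1)$-smooth potentials in the sense of \cite{Zhang}:
\begin{equation}\label{eq:l0l1}
\|\nabla^2V(x)\|_\op\le L_0+L_1\|\nabla V(x)\|,\qquad x\in\R^d.
\end{equation}
It also assumes a transport inequality $W_p(\mu,\pi)\le \mathrm J(\KL(\mu\mid\pi))$ and a bound $\|\nabla V(x)\|\le \mathrm Q(\|x\|)$, where $\mathrm Q$ is a polynomial of degree $p$. The conclusion is that each population step lowers the divergence by at least $\frac\gamma2\IS$, where $\IS$ is the Stein Fisher information and the step-size $\gamma$ depends on $\mathrm J$ and $\mathrm Q$. Recently Liu, Ghosh, Lu and Nowicki \cite{LGLN} removed the transport inequality for upper smooth potentials, which for $C^2$ functions means $\nabla^2V\preceq\beta I$. These potentials grow at most quadratically.

For $N$ particles, Shi and Mackey \cite{SM} obtained the rate $1/\log\log N$ in $\IS$. Banerjee, Balasubramanian and Ghosal \cite{BBG} reached $1/N$ by following the relative entropy of the joint law of the particles with respect to $\pi^{\otimes N}$. Their discrete-time theorem has a growth condition, which was removed in \cite{LGLN}. There the rate $1/N$ takes $N^2$ iterations, with a step-size that vanishes as $N$ grows. All these discrete-time results assume that $\nabla V$ is Lipschitz. Rates for modified algorithms are given in \cite{DN,HBBG}.

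\subsection{Contributions}

We strengthen the theorem of \cite{SKR} in three ways and identify a limit to further extensions. Table~\ref{tab} gives a comparison.

\paragraph{Functional inequalities and growth:}
The descent lemma holds for every $(L_0,L_1)$-smooth potential (Theorem~\ref{thm:pop} and Lemma~\ref{lem:l0l1}). The step-size depends only on $L_0$, $L_1$, $d$, the kernel and the initial divergence. From a suitable initialization the complexity is $\widetilde\cO(d^2/\varepsilon)$, whatever the growth of $V$.

\paragraph{Smoothness:}
It is enough that the supremum of $\|\nabla^2V\|_\op$ over a ball of fixed radius around $X\sim\pi$ has an exponential moment. This condition is strictly weaker than \eqref{eq:l0l1}.

\paragraph{Finitely many particles:}
Under the same condition, the unmodified $N$-particle algorithm has average error $\cO(1/T+1/N)$ after $T$ iterations, with high probability (Theorem~\ref{thm:part}). The difficulty is that the update map need not be globally injective, so we cannot follow the entropy of the joint law as in \cite{BBG,LGLN}. We follow a log-density ratio along each trajectory instead. A bound on this ratio keeps the particles in a set on which the update is injective, and on that set the bound propagates to the next step.

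\paragraph{Sharpness:}
The descent lemma becomes false if the right-hand side of \eqref{eq:l0l1} is replaced by any superlinear function of $\|\nabla V\|$ (Proposition~\ref{prop:sharp}).

\begin{table}[ht]\centering\footnotesize
\begin{tabular}{lllll}
\toprule
Paper & Particles & Smoothness & Other conditions on $\pi$ & Error in $\IS$\\
\midrule
\cite{Salim} & $\infty$ & $L$-smooth & $\mathrm T_1$ & $1/T$\\
\cite{SKR} & $\infty$ & $(L_0,L_1)$ & generalized $\mathrm T_p$, polynomial growth & $1/T$\\
\cite{LGLN} & $\infty$ & upper smooth & none & $1/T$\\
Theorem~\ref{thm:pop} & $\infty$ & $(L_0,L_1)$, or \ref{A:V} & none & $1/T$\\
\midrule
\cite{SM} & $N$ & $L$-smooth & $\mathrm T_1$ & $1/\log\log N$\\
\cite{BBG} & $N$ & $L$-smooth & $\|\nabla V\|\lesssim V^\alpha$ with $\alpha<\frac12$, $(*)$ & $1/N$ at $T=N^{\frac{2-\alpha}{1-2\alpha}}$\\
\cite{LGLN} & $N$ & $L$-smooth & $(*)$ & $1/N$ at $T=N^2$\\
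Theorem~\ref{thm:part} & $N$ & $(L_0,L_1)$, or \ref{A:V} & none & $1/N$ at $T=N$\\
\bottomrule
\end{tabular}
\caption{Discrete-time guarantees after $T$ iterations. The symbol $(*)$ denotes a uniform bound on a self-interaction term involving $V$ and the kernel. The particle bounds of \cite{BBG,LGLN} hold in expectation, and ours holds with high probability.}\label{tab}
\end{table}

\subsection{Paper structure}

Section~\ref{sec:setting} fixes the notation, the algorithm and the assumptions. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} applies them, and Section~\ref{sec:concl} lists what remains open. All proofs are in the Appendix.

\section{Mathematical setting of the problem}\label{sec:setting}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms. The Jacobian matrix of $h$ is $Jh$, and $\partial_w$ is the derivative in the direction $w$. We put $\mu[f]=\int f\,\rmd\mu$. The empirical measure of $\bx=(x_1,\dots,x_N)\in(\R^d)^N$ is $\mu_\bx=\frac1N\sum_i\delta_{x_i}$. We set $\kappa=1/\E|\xi|<1.26$, where $\xi$ is a standard normal variable, and we use the convention $1/\infty=0$.

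The Donsker--Varadhan inequality is used in the following form. If $\KL(\mu\mid\pi)<\infty$ and $\pi[e^f]\le1$, then the positive part of $f$ is $\mu$-integrable and
\begin{equation}\label{eq:DV}
\mu[f]\le\KL(\mu\mid\pi).
\end{equation}

\subsection{The definition of the SVGD}

Let $k\in C^2(\R^d\times\R^d)$ be a positive definite kernel with reproducing kernel Hilbert space $\cH_0$, and let $\cH=\cH_0^d$. The feature map $\Phi(x)=k(x,\cdot)$ is $C^1$ with values in $\cH_0$, and $\partial_wf(x)=\langle f,\partial_w\Phi(x)\rangle_{\cH_0}$ for $f\in\cH_0$ \cite[Section 4.3]{SC}. When $\mu[\|\nabla V\|]<\infty$, define
\[
g_\mu=\int\big(\Phi(x)\nabla V(x)-\nabla\Phi(x)\big)\,\mu(\rmd x)\in\cH,
\qquad \IS(\mu\mid\pi)=\|g_\mu\|_\cH^2 .
\]
Thus $\IS$ is the squared kernel Stein discrepancy, and it is convex in $\mu$. The reproducing property gives
\begin{equation}\label{eq:stein}
\mu\big[\langle\nabla V,g_\mu\rangle-\dv g_\mu\big]=\IS(\mu\mid\pi).
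\end{equation}
The population algorithm with step-size $\gamma>0$ is
\[
\mu_{n+1}=(I-\gamma g_{\mu_n})_\#\mu_n .
\]
The $N$-particle algorithm draws $\bX^0\sim\mu_0^{\otimes N}$ and iterates
\[
\bX^{n+1}=\Psi(\bX^n),\qquad
\Psi(\bx)_i=x_i-\gamma g_{\mu_\bx}(x_i)
=x_i-\frac\gamma N\sum_{j=1}^N\big(k(x_j,x_i)\nabla V(x_j)-\nabla_1k(x_j,x_i)\big).
\]
We write $\hat\mu_n=\mu_{\bX^n}$.

\subsection{Assumptions}

Throughout, $V\in C^2(\R^d)$. For a radius $r\in(0,\infty]$, the local smoothness of $V$ at $x$ is
\[
H(x)=\sup_{\|y-x\|\le r}\|\nabla^2V(y)\|_\op .
\]
By Taylor's formula,
\begin{equation}\label{eq:taylor}
V(x+h)\le V(x)+\langle\nabla V(x),h\rangle+\tfrac12H(x)\|h\|^2\qquad\text{for }\|h\|\le r.
\end{equation}
Our only hypothesis on the target is the following.

\begin{assumptionp}{$(r,a,b)$}\label{A:V}
There are $a,b\ge0$ and a measurable $f_0:\R^d\to\R$ such that $\pi[e^{f_0}]\le1$ and $H\le a+bf_0$.
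\end{assumptionp}

Such $a,b$ exist exactly when $\pi[e^{cH}]<\infty$ for some $c>0$. By Jensen's inequality, the assumption remains true when $a$ or $b$ is increased. An $L$-smooth potential satisfies it with $(r,a,b)=(\infty,L,0)$. Although the assumption involves an integral against $\pi$, it follows from the pointwise condition \eqref{eq:l0l1} with no information on the tails.

\begin{lemma}\label{lem:l0l1}
If \eqref{eq:l0l1} holds, then Assumption~\ref{A:V} holds with
\[
r=1/L_1,\qquad a=6L_0+41\,dL_1^2,\qquad b=60L_1^2 .
\]
For this radius we also have $H\le e\,(L_0+L_1\|\nabla V\|)$.
\end{lemma}

In the population limit we use the kernel assumption of \cite{SKR}. For particles we add a bound on second derivatives, as do \cite{BBG,LGLN}.

\begin{assumptionp}{$(\mathrm{ker},B)$}\label{A:k}
For all $x$, $\|\Phi(x)\|_{\cH_0}\le B$ and $\|\nabla\Phi(x)\|_\cH\le B$.
\end{assumptionp}

\begin{assumptionp}{$(\mathrm{ker}_2,B)$}\label{A:k2}
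Assumption~\ref{A:k} holds, and $\|\nabla_1^2k(x,y)\|_\op\le B^2$ for all $x,y$.
\end{assumptionp}

Gaussian and inverse multiquadric kernels satisfy both. For example, $B=1$ for $k(x,y)=e^{-\|x-y\|^2/(2d)}$. Under Assumption~\ref{A:k}, the Cauchy--Schwarz inequality gives, for all $\psi\in\cH$,
\begin{equation}\label{eq:rkhs}
\|\psi(x)\|\le B\|\psi\|_\cH,\qquad\|J\psi(x)\|_\HS\le B\|\psi\|_\cH,\qquad|k|\le B^2,\qquad\|\nabla_1k\|\le B^2 .
\end{equation}

\section{Main result}\label{sec:main}

We first isolate the two averages that govern a single step. One is $\mu[H]$. The other is the largest directional moment of the score,
\[
m(\mu)=\sup_{\|u\|=1}\mu\big[|\langle\nabla V,u\rangle|\big].
\]

\begin{definition}
Let $L\ge0$ and $M\ge1$. A probability measure $\mu$ is \emph{$(L,M)$-regular} if $\mu[H]\le L$ and $1+\kappa m(\mu)\le M$. To such a pair we associate
\begin{equation}\label{eq:gamma}
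\gamma_*=\frac1{B^2\big(8(L+M)+2M/r\big)},\qquad
\Delta=2B^2\big(d+dL+\sqrt d\,M\big).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:pop}
Let Assumption~\ref{A:k} hold and let $\gamma\le\gamma_*$. If $\mu$ is $(L,M)$-regular and $\KL(\mu\mid\pi)<\infty$, then
\[
\KL\big((I-\gamma g_\mu)_\#\mu\mid\pi\big)\le\KL(\mu\mid\pi)-\frac\gamma2\IS(\mu\mid\pi).
\]
\end{proposition}

This is a variant of the one-step bounds in \cite{Korba,SKR}. It uses $m(\mu)$ in place of $\mu[\|\nabla V\|]$, which can be larger by a factor of order $\sqrt d$. The replacement rests on the following form of the little Grothendieck inequality (see \cite{Pisier}).

\begin{lemma}\label{lem:groth}
Let $Y$ be an integrable random vector in $\R^d$ and put $m=\sup_{\|u\|=1}\E|\langle Y,u\rangle|$. Let $F$ be a random element of a separable Hilbert space, possibly dependent on $Y$, with $\|F\|\le c$. Then
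\[
\Big(\sum_{l=1}^d\|\E[Y_lF]\|^2\Big)^{1/2}\le\kappa cm,\qquad\E\|Y\|\le\kappa\sqrt d\,m .
\]
In particular, under Assumption~\ref{A:k}, every $(L,M)$-regular measure satisfies
\begin{equation}\label{eq:gbound}
\|g_\mu\|_\cH\le BM,\qquad\mu[\|\nabla V\|]\le\sqrt d\,M .
\end{equation}
\end{lemma}

The next lemma takes the place of the transport and growth assumptions. Given $K\ge1$, set
\begin{equation}\label{eq:LM}
L=a+3bK,\qquad M=1+8\sqrt{KL}+11K/r .
\end{equation}

\begin{lemma}\label{lem:family}
Under Assumption~\ref{A:V} there is a family $\cF$ of at most $5^d+1$ functions, each satisfying $\pi[e^f]\le1$, with the following property. Every probability measure $\mu$ such that $\mu[f]\le3K$ for all $f\in\cF$ is $(L,M)$-regular, with $L,M$ given by \eqref{eq:LM}.
\end{lemma}

In Theorems~\ref{thm:pop} and~\ref{thm:part} and in Corollary~\ref{cor:weak}, the constants $\gamma_*$ and $\Delta$ are given by \eqref{eq:gamma} and \eqref{eq:LM}.

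\begin{theorem}[Descent lemma]\label{thm:pop}
Let Assumptions~\ref{A:V} and~\ref{A:k} hold. Let $K\ge\max\{1,\KL(\mu_0\mid\pi)\}$ and $\gamma\le\gamma_*$. Then for every $n\ge0$,
\begin{equation}\label{eq:descent}
\KL(\mu_{n+1}\mid\pi)-\KL(\mu_n\mid\pi)\le-\frac\gamma2\IS(\mu_n\mid\pi).
\end{equation}
Consequently $\frac1T\sum_{n<T}\IS(\mu_n\mid\pi)\le2\KL(\mu_0\mid\pi)/(\gamma T)$ for every $T\ge1$.
\end{theorem}

\begin{remark}
The proof uses $H$ only through \eqref{eq:taylor}. It therefore also covers $\beta$-upper smooth potentials, with $H$ replaced by $\beta$ and $r=\infty$. In that case the error at $\gamma=\gamma_*$ is $\cO(B^2K(1+\beta+\sqrt{\beta K})/T)$. The constant-step bound of \cite[Theorem 1]{LGLN} is $\cO(B^2K(1+\beta+K)/T)$; that paper also gives a sharper bound for adaptive steps.

When the extra hypotheses of \cite{SKR} hold, they give a bound $\mu[\|\nabla V\|]\le C_0$ on the sublevel set of $\KL$. Proposition~\ref{prop:pop} with $r=1/L_1$, $L=e(L_0+L_1C_0)$ and $M=1+\kappa C_0$ then recovers their step-size up to an absolute constant.
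\end{remark}

We turn to particles. An empirical measure has infinite divergence from $\pi$, so \eqref{eq:descent} needs a substitute. The substitute is a pointwise inequality on configurations.

\begin{proposition}\label{prop:part}
Let Assumption~\ref{A:k2} hold. Let $L\ge0$, $M\ge1$ and $\gamma\le\gamma_*$, with $\gamma_*,\Delta$ as in \eqref{eq:gamma}. Then $\Psi$ is injective on
\[
\cG=\{\bx\in(\R^d)^N:\ \mu_\bx\text{ is $(L,M)$-regular}\}.
\]
For every $\bx\in\cG$ we have $\det J\Psi(\bx)>0$ and
\begin{equation}\label{eq:pointwise}
\frac1N\log\frac{\pi^{\otimes N}(\bx)}{\pi^{\otimes N}(\Psi(\bx))\,\det J\Psi(\bx)}
\le-\frac\gamma2\IS(\mu_\bx\mid\pi)+\frac{\gamma\Delta}N .
\end{equation}
\end{proposition}

Only first empirical moments enter the definition of $\cG$. A single particle may sit where the Hessian is of order $N$, and the admissible step-size is still independent of $N$.

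\begin{theorem}[Finitely many particles]\label{thm:part}
Let Assumptions~\ref{A:V} and~\ref{A:k2} hold, and let $\mu_0$ have a density. Fix $K\ge1$ and integers $N,T\ge1$, and put
\[
\delta_0=\PP\Big(\frac1N\sum_{i=1}^N\log\frac{\mu_0}{\pi}(X_i^0)>K\Big).
\]
Suppose that $\gamma\le\min\{\gamma_*,\,KN/(\Delta T)\}$. Then, with probability at least $1-\delta_0-(T+1)(5^d+2)e^{-KN}$, the measures $\hat\mu_0,\dots,\hat\mu_T$ are $(L,M)$-regular and
\begin{equation}\label{eq:rate}
\frac1n\sum_{j=0}^{n-1}\IS(\hat\mu_j\mid\pi)\le\frac{4K}{\gamma n}+\frac{2\Delta}N\qquad\text{for all }1\le n\le T.
\end{equation}
For the largest admissible $\gamma$ and $n=T$, the right-hand side is at most $4K/(\gamma_*T)+6\Delta/N$.
\end{theorem}

If $\mu_0\le e^K\pi$, then $\delta_0=0$. If only $\KL(\mu_0\mid\pi)<K$, then $\delta_0\to0$ as $N\to\infty$ by the law of large numbers. For $T=N$, the step-size $\min\{\gamma_*,K/\Delta\}$ does not depend on $N$ and gives error $\cO(1/N)$.

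These bounds imply convergence to $\pi$ without the dissipativity condition that \cite{SKR} uses for this purpose.

\begin{corollary}[Convergence]\label{cor:weak}
Let $k(x,y)=\varphi(x-y)$, where $\varphi$ vanishes at infinity and its spectral measure has full support.
\begin{enumerate}
\item Under the hypotheses of Theorem~\ref{thm:pop}, $\mu_n\to\pi$ weakly.
\item Let Assumptions~\ref{A:V} and~\ref{A:k2} hold, with $K\ge1$, $\mu_0\le e^K\pi$ and a fixed $\gamma\le\min\{\gamma_*,K/\Delta\}$. Then, almost surely, the time averages $\frac1N\sum_{n<N}\hat\mu_n$ of the $N$-particle systems converge weakly to $\pi$ as $N\to\infty$.
\end{enumerate}
\end{corollary}

For $(L_0,L_1)$-smooth potentials the complexity is as follows. Here $\cO$ hides only absolute constants and rounding.

\begin{theorem}[Complexity]\label{thm:complexity}
Let \eqref{eq:l0l1} hold, let $K\ge1$, and put $\Lambda=L_0+L_1^2(d+K)$.
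\begin{enumerate}
\item Under Assumption~\ref{A:k}, if $\KL(\mu_0\mid\pi)\le K$, population SVGD reaches average error $\varepsilon$ after $T$ iterations, where
\[
T=\cO\big(B^2K(1+\Lambda+\sqrt{K\Lambda})/\varepsilon\big).
\]
\item Under Assumption~\ref{A:k2}, if $\mu_0\le e^K\pi$, particle SVGD does so with probability at least $1-\delta$, with the same $T$ and
\[
N=\cO\Big(B^2(d+d\Lambda+\sqrt{dK\Lambda})/\varepsilon+\big(d+\log(T/\delta)\big)/K\Big).
\]
\item Let $x_0\in\R^d$ and $\rho^{-1}=L_1+\sqrt{L_0}+\|\nabla V(x_0)\|$. The uniform law $\mu_0$ on $x_0+[-\rho/\sqrt d,\rho/\sqrt d]^d$ satisfies $\mu_0\le e^K\pi$ whenever $K\ge V(x_0)+3+d\log(\sqrt d/(2\rho))$.
\end{enumerate}
\end{theorem}

To compare with \cite{SKR}, regard $B,L_0,L_1$ as constants. Starting from $\mathcal N(0,I_d)$, they show that $K=\cO(\mathrm Q(1)(pd)^{(p+1)/2})$. Their general complexity bound is $\cO(\mathrm Q(1)^3\lambda_{BV}^p(pd)^{p+1}/\varepsilon)$, where the transport constant $\lambda_{BV}$ can grow with $d$. From the same start, part~1 removes the factor $\mathrm Q(1)\lambda_{BV}^p$.

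The start in part~3 gives more. If $V(x_0)=-\log\pi(x_0)$ is at most $\cO(d\log d)$ and $\|\nabla V(x_0)\|$ is polynomial in $d$, then $\widetilde\cO(d^2/\varepsilon)$ iterations and $\widetilde\cO(d^2/\varepsilon)$ particles suffice. The degree $p$ no longer appears.

Our last result shows how far Theorem~\ref{thm:pop} can be extended.

\begin{proposition}\label{prop:sharp}
Let $d=1$, and let $k$ satisfy Assumption~\ref{A:k} and $k(x,x)\ge k_0>0$. For $K>0$, call $\gamma>0$ \emph{$K$-admissible} if \eqref{eq:descent} holds at $n=0$ for every $\mu_0$ with $\mu_0/\pi$ bounded and $\KL(\mu_0\mid\pi)\le K$.
\begin{enumerate}
\item For the $(L_1^2,L_1)$-smooth potential $V(x)=\cosh(L_1x)+\mathrm{const}$, every $K$-admissible step-size is at most $2/(k_0L_1^2K)$.
\item Let $\ell:[0,\infty)\to(0,\infty)$ be continuous with $\ell(t)/t\to\infty$ as $t\to\infty$. There is a strongly convex $V$ with $V''\le\ell(|V'|)$ for which no step-size is $K$-admissible, for any $K>0$.
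\end{enumerate}
\end{proposition}

In part~1, when $L_1,K\ge1$, we have $1/\gamma_*=\cO(B^2L_1^2K)$. On this family our step-size is therefore optimal up to a factor that depends only on the kernel.

\section{Examples}\label{sec:ex}

\paragraph{Generalized Gaussians.}
Let $\pi\propto\exp(-\|x\|^q)$ with $q\ge2$. In this paragraph constants may depend on $q$ and $B$. Take $K\ge d$, $r=K^{1/q}$ and $c=q^22^{q-2}K^{-2/q}$. Then
\[
H(x)\le q^2(\|x\|+r)^{q-2}\le c\,(\|x\|^q+K).
\]
By scaling, $f_0=\frac12\|x\|^q-\frac dq\log2$ satisfies $\pi[e^{f_0}]=1$. So Assumption~\ref{A:V} holds with $a=2cK$ and $b=2c$. This gives $L=\cO(K^{1-2/q})$, and both $M$ and $1/\gamma_*$ are $\cO(K^{1-1/q})$.

From $\mathcal N(0,I_d)$ we have $K=\cO(d^{q/2})$, hence $T=\cO(d^{q-1/2}/\varepsilon)$. The general bound of \cite{SKR} is $\cO(\lambda_{BV}^{q-1}d^q/\varepsilon)$. If instead $\mu_0$ is uniform on the ball of radius $d^{1/q}$, then $\mu_0/\pi\le e^d\,\Gamma(1+d/q)\,d^{-d/q}\le e^d$. We may then take $K=d$, and at a fixed confidence level
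\[
T=\cO(d^{2-1/q}/\varepsilon),\qquad N=\cO(d^{2-2/q}/\varepsilon)
\]
suffice for $\varepsilon\le1$. Exact independent sampling needs as many points. Indeed, for a translation-invariant kernel with $k(x,x)=1$, an i.i.d.\ sample from $\pi$ has $\E\,\IS\ge\pi[\|\nabla V\|^2]/N\ge q^2(d/q)^{2-2/q}/N$.

\paragraph{Targets that are not $(L_0,L_1)$-smooth.}
Assumption~\ref{A:V} holds with $r=1$ whenever $\|\nabla^2V(x)\|_\op\le C(1+\|x\|^p)$ and $\pi[e^{c\|x\|^p}]<\infty$ for some $c>0$. The case $p=2$ contains every finite mixture of nondegenerate Gaussians, for which \cite{LGLN} gives a general guarantee only in the population limit. It also contains the matrix factorization posterior
\[
V(U,W)=\tfrac12\|Y-UW^\top\|_\HS^2+\tfrac12\|U\|_\HS^2+\tfrac12\|W\|_\HS^2+\mathrm{const}.
\]
For scalars and $Y=0$, the gradient at $(t,0)$ has norm $|t|$ while $\partial_W^2V=1+t^2$. This potential is thus neither $(L_0,L_1)$-smooth nor upper smooth.

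\paragraph{Exponential growth.}
The potential $\sum_i\cosh x_i$ is $(1,1)$-smooth, and its gradient has no polynomial bound. Poisson regression with a Gaussian prior has $V(x)=\sum_i(e^{\langle z_i,x\rangle}-y_i\langle z_i,x\rangle)+\frac12\|x\|^2+\mathrm{const}$. For $r=1$ we have $H\le1+C\sum_ie^{\langle z_i,x\rangle}$, and $\pi[\exp(\sum_ie^{\langle z_i,x\rangle})]$ is a finite Gaussian integral. Theorems~\ref{thm:pop} and~\ref{thm:part} apply to both targets.

\section{Conclusion and Future work}\label{sec:concl}

An exponential moment of the local Hessian norm suffices for SVGD to converge, in the population limit and with finitely many particles. Every $(L_0,L_1)$-smooth target has such a moment. Our particle bound concerns time averages over a horizon $\gamma T\le KN/\Delta$, which is long enough to reach the Monte Carlo rate. It says nothing about the last iterate or about longer runs with a fixed step-size. We also do not know whether the term $dL_1^2$ in $\Lambda$ is optimal.

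\appendix
\part*{Appendix}

\section{Convergence results}

We use one determinant inequality several times. If $A$ is an operator on a finite-dimensional Euclidean space and $\|A\|_\op\le\frac12$, then $\det(I-A)>0$ and
\begin{equation}\label{eq:logdet}
-\log\det(I-A)=\sum_{j\ge1}\frac{\tr A^j}j\le\tr A+\|A\|_\HS^2 .
\end{equation}
This holds because $|\tr A^j|\le\|A\|_\HS^2\|A\|_\op^{j-2}$ for $j\ge2$. We also note that $\gamma\le\gamma_*$ implies
\begin{equation}\label{eq:small}
\gamma B^2(L+M)\le\tfrac18,\qquad2\gamma B^2M\le r .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:pop}}

Write $g=g_\mu$ and $\phi=I-\gamma g$. By \eqref{eq:rkhs}, \eqref{eq:gbound} and \eqref{eq:small}, we have $\gamma\|g(x)\|\le r$ and $\gamma\|Jg(x)\|_\HS\le\frac18$ for all $x$. Hence $\phi$ is a $C^1$ diffeomorphism of $\R^d$. For $\mu$-almost every $x$,
\begin{align*}
\log\frac{\phi_\#\mu}\pi(\phi(x))-\log\frac\mu\pi(x)
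&=V(\phi(x))-V(x)-\log\det(I-\gamma Jg(x))\\
&\le-\gamma\big(\langle\nabla V(x),g(x)\rangle-\dv g(x)\big)+\gamma^2B^2\big(\tfrac12H(x)+1\big)\|g\|_\cH^2,
\end{align*}
by \eqref{eq:taylor}, \eqref{eq:logdet} and \eqref{eq:rkhs}. The last line is $\mu$-integrable. By \eqref{eq:stein}, its integral is at most
\[
-\gamma\big(1-\gamma B^2(L/2+1)\big)\IS(\mu\mid\pi).
\]
Since $M\ge1$, \eqref{eq:small} gives $\gamma B^2(L/2+1)\le\frac18$, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:pop}}

Suppose that $\KL(\mu_n\mid\pi)\le K$, as is the case for $n=0$. By \eqref{eq:DV}, $\mu_n[f]\le K$ for all $f\in\cF$. So $\mu_n$ is $(L,M)$-regular by Lemma~\ref{lem:family}, and in particular $g_{\mu_n}$ is well defined. Proposition~\ref{prop:pop} gives \eqref{eq:descent}, and hence $\KL(\mu_{n+1}\mid\pi)\le K$. This closes the induction. The bound on the average follows by summing \eqref{eq:descent} and using $\KL\ge0$. \qed

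\subsection{Proof of Proposition~\ref{prop:part}}

Write $g_\bx=g_{\mu_\bx}$.

\paragraph{Step 1: injectivity.}
Let $\bx,\by\in\cG$ satisfy $\Psi(\bx)=\Psi(\by)$, and put $\eta=\max_i\|x_i-y_i\|$. Then
\begin{equation}\label{eq:same}
x_i-y_i=\gamma\big(g_\bx(x_i)-g_\by(y_i)\big).
\end{equation}
By \eqref{eq:rkhs}, \eqref{eq:gbound} and \eqref{eq:small}, $\eta\le2\gamma B^2M\le r$. Therefore $\|\nabla V(x_j)-\nabla V(y_j)\|\le H(x_j)\eta$. For any $z\in\R^d$,
\begin{align*}
g_\bx(z)-g_\by(z)={}&\frac1N\sum_jk(y_j,z)\big(\nabla V(x_j)-\nabla V(y_j)\big)
+\frac1N\sum_j\big(k(x_j,z)-k(y_j,z)\big)\nabla V(x_j)\\
&-\frac1N\sum_j\big(\nabla_1k(x_j,z)-\nabla_1k(y_j,z)\big).
\end{align*}
The three terms have norms at most $B^2L\eta$, $B^2m(\mu_\bx)\eta$ and $B^2\eta$. For the second bound, take the inner product with a unit vector. The total is at most $B^2(L+M)\eta$. In addition, $\|g_\by(x_i)-g_\by(y_i)\|\le B^2M\eta$ by \eqref{eq:rkhs} and \eqref{eq:gbound}. So \eqref{eq:same} gives $\eta\le\gamma B^2(L+2M)\eta\le\eta/4$, and $\bx=\by$.

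\paragraph{Step 2: splitting the Jacobian.}
Fix $\bx\in\cG$ and write $g=g_\bx$. Differentiation gives
\[
J\Psi(\bx)=I-\gamma(D+S+R),
\]
where the three matrices have the $d\times d$ blocks
\[
D_{ij}=\mathbf 1_{i=j}\,Jg(x_i),\qquad S_{ij}=-\frac1N\nabla_1^2k(x_j,x_i),
\]
\[
R_{ij}=\frac1N\Big(k(x_j,x_i)\nabla^2V(x_j)+\nabla V(x_j)\nabla_1k(x_j,x_i)^\top\Big).
\]
Put $Q=I-\gamma(D+S)$. Besides the operator norm we use the submultiplicative norm $\|A\|_{\rm row}=\max_i\sum_j\|A_{ij}\|_\op$. In both norms, $D$ is bounded by $B^2M$ and $S$ by $B^2$. Hence $\gamma(D+S)$ is bounded by $\frac14$ in both, and the Neumann series gives
\begin{equation}\label{eq:Qinv}
\|Q^{-1}\|_{\rm row}\le\tfrac43 .
\end{equation}
We also have $\tr S\le dB^2$, $\|S\|_\HS^2\le dB^4$ and $\|D\|_\HS^2\le NB^2\|g\|_\cH^2$. By \eqref{eq:logdet} and $\gamma B^2\le\frac18$, it follows that $\det Q>0$ and
\begin{equation}\label{eq:detQ}
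-\log\det Q\le\gamma\sum_i\dv g(x_i)+2\gamma^2NB^2\|g\|_\cH^2+2\gamma dB^2 .
\end{equation}

\paragraph{Step 3: the contribution of $R$.}
The Euclidean operator norm of $R$ may grow with $N$, so we move this part of the determinant to $\cH$. Define $G:(\R^d)^N\to\cH$ and $E:\cH\to(\R^d)^N$ by
\[
Gv=\frac1N\sum_j\Big(\Phi(x_j)\nabla^2V(x_j)v_j+\big(\partial_{v_j}\Phi(x_j)\big)\nabla V(x_j)\Big),
\qquad(E\psi)_i=\psi(x_i).
\]
Then $R=EG$. Let $\mathcal U\subset\cH$ be the range of $G$, which is finite-dimensional, and let $W=GQ^{-1}E:\mathcal U\to\mathcal U$. Sylvester's determinant identity and cyclicity of the trace give
\begin{equation}\label{eq:sylv}
\det J\Psi(\bx)=\det Q\cdot\det(I-\gamma W),\qquad\tr W=\tr(Q^{-1}R).
\end{equation}

We bound the trace first. The block $R_{ij}$ has nuclear norm at most $\frac{B^2}N(dH(x_j)+\|\nabla V(x_j)\|)$, because its second summand has rank at most one. By \eqref{eq:Qinv} and \eqref{eq:gbound},
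\begin{equation}\label{eq:trW}
\tr W=\sum_j\sum_i\tr\big((Q^{-1})_{ji}R_{ij}\big)\le\tfrac43B^2\big(dL+\sqrt d\,M\big).
\end{equation}

Next we bound the operator norm. Put $C_j\psi=(Q^{-1}E\psi)_j$. By \eqref{eq:rkhs} and \eqref{eq:Qinv}, the map $C_j:\mathcal U\to\R^d$ has norm at most $\frac43B$. Apply Lemma~\ref{lem:groth} with $j$ uniform on $\{1,\dots,N\}$, $Y=\nabla V(x_j)$ and $F=\partial_{v_j}\Phi(x_j)$. This gives
\[
\|Gv\|_\cH\le B\big(L+\kappa m(\mu_\bx)\big)\max_j\|v_j\| .
\]
Therefore $\gamma\|W\|_\op\le\frac43\gamma B^2(L+M)\le\frac16$.

Finally we bound the Hilbert--Schmidt norm. Write $W=W_1+W_2$ as maps from $\mathcal U$ to $\cH$, according to the two summands of $G$. The map $w\mapsto\Phi(x_j)\nabla^2V(x_j)w$ has Hilbert--Schmidt norm at most $B\sqrt d\,H(x_j)$. Hence $\|W_1\|_\HS\le\frac43B^2\sqrt d\,L$. The $l$-th component of $W_2$ is
\[
\frac1N\sum_j\partial_lV(x_j)F_j,\qquad\text{where }F_j:\mathcal U\to\cH_0,\quad F_j\psi=\partial_{C_j\psi}\Phi(x_j).
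\]
Here $\|F_j\|_\HS\le\|\nabla\Phi(x_j)\|_\cH\|C_j\|_\op\le\frac43B^2$. Lemma~\ref{lem:groth}, applied in the Hilbert space of Hilbert--Schmidt operators, gives $\|W_2\|_\HS\le\frac43B^2M$. Since $(\sqrt d\,L+M)^2\le(L+M)(dL+M)$, we obtain from \eqref{eq:small}
\[
\gamma^2\|W\|_\HS^2\le\tfrac{16}9\gamma^2B^4(L+M)(dL+M)\le\tfrac29\gamma B^2(dL+M).
\]
Together with \eqref{eq:logdet} and \eqref{eq:trW}, this shows that $\det(I-\gamma W)>0$ and
\begin{equation}\label{eq:detW}
-\log\det(I-\gamma W)\le2\gamma B^2\big(dL+\sqrt d\,M\big).
\end{equation}

\paragraph{Step 4: conclusion.}
Each particle moves by at most $\gamma B^2M\le r$. By \eqref{eq:taylor},
\[
\frac1N\sum_i\big(V(\Psi(\bx)_i)-V(x_i)\big)\le-\gamma\mu_\bx[\langle\nabla V,g\rangle]+\tfrac12\gamma^2B^2L\|g\|_\cH^2 .
\]
Add \eqref{eq:detQ} and \eqref{eq:detW}, each divided by $N$, and use \eqref{eq:sylv} and \eqref{eq:stein}. The left-hand side of \eqref{eq:pointwise} is then at most
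\[
-\gamma\big(1-\gamma B^2(L/2+2)\big)\|g\|_\cH^2+\frac{\gamma\Delta}N .
\]
By \eqref{eq:small}, $\gamma B^2(L/2+2)\le\frac14$. This proves \eqref{eq:pointwise}. \qed

\subsection{Proof of Theorem~\ref{thm:part}}

Let $A_n$ be the Borel set of configurations $\bx$ such that $\Psi^j(\bx)\in\cG$ for all $0\le j<n$. In particular $A_0=(\R^d)^N$. By Proposition~\ref{prop:part}, the $C^1$ map $\Psi^n$ is injective on $A_n$ and has positive Jacobian determinant there. On the event $\{\bX^0\in A_n\}$ define
\[
Z_n=\frac1N\log\frac{\mu_0^{\otimes N}(\bX^0)}{\pi^{\otimes N}(\bX^n)\,\det J\Psi^n(\bX^0)} .
\]
The chain rule and \eqref{eq:pointwise} show that on this event, for $n\le T$,
\begin{equation}\label{eq:Zdescent}
Z_n+\frac\gamma2\sum_{j<n}\IS(\hat\mu_j\mid\pi)\le Z_0+\frac{n\gamma\Delta}N\le Z_0+K .
\end{equation}

We next prove a pathwise analogue of \eqref{eq:DV}, by the change of variables that underlies Jarzynski's identity \cite{Jar}. Let $\pi[e^f]\le1$. Since $\Psi^n$ is injective on $A_n$, the area formula gives
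\begin{align*}
\E\Big[\mathbf 1_{A_n}(\bX^0)\,e^{N(\hat\mu_n[f]-Z_n)}\Big]
&\le\int_{A_n}(e^f\pi)^{\otimes N}(\Psi^n(\bx))\,\det J\Psi^n(\bx)\,\rmd\bx\\
&=\int_{\Psi^n(A_n)}(e^f\pi)^{\otimes N}(\by)\,\rmd\by\le1 .
\end{align*}
By Markov's inequality,
\begin{equation}\label{eq:markov}
\PP\big(\bX^0\in A_n,\ \hat\mu_n[f]>Z_n+K\big)\le e^{-KN}.
\end{equation}

Let $\Omega$ be the event that $Z_0\le K$ and that none of the events in \eqref{eq:markov} occurs for $0\le n\le T$ and $f\in\cF\cup\{0\}$. A union bound gives $\PP(\Omega)\ge1-\delta_0-(T+1)(5^d+2)e^{-KN}$.

We now work on $\Omega$. Suppose that $\bX^0\in A_n$ for some $n\le T$, as is the case for $n=0$. By \eqref{eq:Zdescent}, $Z_n\le2K$. Hence $\hat\mu_n[f]\le3K$ for all $f\in\cF$. Lemma~\ref{lem:family} gives $\bX^n\in\cG$, that is, $\bX^0\in A_{n+1}$. By induction, $\hat\mu_0,\dots,\hat\mu_T$ are all $(L,M)$-regular.

The choice $f=0$ gives $Z_n\ge-K$ for all $n\le T$. Inserting this into the first inequality of \eqref{eq:Zdescent}, we get
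\[
\frac\gamma2\sum_{j<n}\IS(\hat\mu_j\mid\pi)\le2K+\frac{n\gamma\Delta}N,
\]
which is \eqref{eq:rate}. For the largest admissible $\gamma$ we have $4K/(\gamma T)=\max\{4K/(\gamma_*T),\,4\Delta/N\}$, and this gives the last claim. \qed

\subsection{Proof of Corollary~\ref{cor:weak}}

Choose a continuous $f_1$ with $\pi[e^{f_1}]\le1$ and $f_1(x)\to\infty$ as $\|x\|\to\infty$. Such a function exists for any probability measure on $\R^d$. We claim that in both parts the sequence in question, call it $(\nu_j)$, satisfies
\begin{equation}\label{eq:three}
\limsup_j\nu_j[f_1]\le3K,\qquad\limsup_j\nu_j[\|\nabla V\|]\le\sqrt d\,M,\qquad\IS(\nu_j\mid\pi)\to0 .
\end{equation}
In part~1 this follows from \eqref{eq:DV}, \eqref{eq:gbound} and the summability of $\IS(\mu_n\mid\pi)$. In part~2, repeat the proof of Theorem~\ref{thm:part} with $T=N$ and with $f_1$ added to $\cF$. The failure probabilities $(N+1)(5^d+3)e^{-KN}$ are summable. So \eqref{eq:three} holds almost surely, by the Borel--Cantelli lemma and the convexity of $\IS$.

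The rest is a separation argument of the kind used in \cite{GM,Barp}. By \eqref{eq:three} the sequence is tight. Let $\nu$ be the weak limit of a subsequence; then $\nu[\|\nabla V\|]<\infty$. For fixed $y$,
\[
g_{\nu_j}(y)=\int\big(\varphi(x-y)\nabla V(x)-\nabla\varphi(x-y)\big)\,\nu_j(\rmd x).
\]
The integrand is continuous. It is uniformly integrable, because $\varphi$ vanishes at infinity, $\nabla\varphi$ is bounded and $\nu_j[\|\nabla V\|]$ is bounded. Passing to the limit gives $g_\nu\equiv0$.

Write $\varphi(z)=\int e^{i\langle\omega,z\rangle}\sigma(\rmd\omega)$. The finite measure $\sigma$ has a second moment, since $\varphi\in C^2$. By Fubini's theorem,
\[
0=g_\nu(y)=\int e^{-i\langle\omega,y\rangle}\,\Xi(\omega)\,\sigma(\rmd\omega),
\qquad\Xi(\omega)=\int(\nabla V(x)-i\omega)e^{i\langle\omega,x\rangle}\nu(\rmd x).
\]
Hence the measure $\Xi\sigma$ vanishes. As $\Xi$ is continuous and $\sigma$ has full support, $\Xi\equiv0$. By Fourier inversion, $\nu[\psi\nabla V-\nabla\psi]=0$ for all scalar $\psi\in C_c^\infty$, and by approximation for all $\psi\in C_c^1$. Taking $\psi=\chi e^V$ gives $\int\nabla\chi\,e^V\rmd\nu=0$ for all $\chi\in C_c^\infty$. Thus $e^V\nu$ is a multiple of Lebesgue measure, and $\nu=\pi$. \qed

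\section{Complexity results}

\subsection{Proof of Theorem~\ref{thm:complexity}}

Take $(r,a,b)$ from Lemma~\ref{lem:l0l1}. Then $L=\cO(\Lambda)$. Since $L_1\sqrt K\le\sqrt\Lambda$, we have $M=\cO(1+\sqrt{K\Lambda})$ and $M/r=\cO(1+\Lambda)$. Therefore
\[
1/\gamma_*=\cO\big(B^2(1+\Lambda+\sqrt{K\Lambda})\big),\qquad
\Delta=\cO\big(B^2(d+d\Lambda+\sqrt{dK\Lambda})\big).
\]
Let $T=\lceil8K/(\gamma_*\varepsilon)\rceil$. Part~1 follows from Theorem~\ref{thm:pop} with $\gamma=\gamma_*$.

For part~2, apply Theorem~\ref{thm:part} with the largest admissible step-size and
\[
N\ge\max\Big\{\frac{12\Delta}\varepsilon,\ \frac{2d+\log((T+1)/\delta)}K\Big\}.
\]
The error is at most $\varepsilon/2+\varepsilon/2$. The failure probability is at most $\delta$, because $\delta_0=0$ and $5^d+2\le e^{2d}$.

For part~3, the cube lies in the ball of radius $\rho\le r$ around $x_0$. Lemma~\ref{lem:l0l1} gives $H(x_0)\le e\rho^{-2}$. By \eqref{eq:taylor}, $V\le V(x_0)+1+e/2\le V(x_0)+3$ on the cube. The density of $\mu_0$ there is $(\sqrt d/(2\rho))^d$, and the claim follows. \qed

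\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $V$ be any convex $C^2$ potential on $\R$, and put $\lambda=\limsup_{t\to+\infty}t^{-1}\log V(t)$. We show that every $K$-admissible $\gamma$ satisfies
\begin{equation}\label{eq:necessary}
\gamma Kk_0\lambda^2\le2 .
\end{equation}
Let $\tau(t)=-\log\pi([t,\infty))$, and let $\pi_t$ be $\pi$ conditioned on $[t,\infty)$. For large $t$ we have $\theta=K/\tau(t)\le1$. Put $\mu_0=(1-\theta)\pi+\theta\pi_t$. Its density ratio is bounded, and convexity of the divergence gives $\KL(\mu_0\mid\pi)\le\theta\tau(t)=K$.

The density $\pi$ is log-concave, so it vanishes at infinity and $\pi'$ is integrable. Since $(\Phi V'-\Phi')\pi=-(\Phi\pi)'$, we get $g_\pi=0$ and $g_{\pi_t}=\tau'(t)\Phi(t)$. Thus
\[
\IS(\mu_0\mid\pi)=\theta^2\tau'(t)^2k(t,t)\ge k_0K^2\big((\log\tau)'(t)\big)^2 .
\]
On the other hand, \eqref{eq:descent} and $\KL(\mu_1\mid\pi)\ge0$ give $\IS(\mu_0\mid\pi)\le2K/\gamma$. Hence $(\log\tau)'(t)\le\sqrt{2/(\gamma Kk_0)}$ for all large $t$. For large $t$, convexity also gives $\pi([t,\infty))\le e^{-V(t)}/V'(t)$, with $V'(t)$ bounded away from zero. So $V(t)\le\tau(t)+C$, and \eqref{eq:necessary} follows.

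In part~1 we have $\lambda=L_1$, which gives the claim.

For part~2, let $w(t)=\min\{\ell(t),(e+t)\log(e+t)\}$. This function is continuous and bounded away from zero. It satisfies $w(t)/t\to\infty$ and $\int_0^\infty\rmd t/w(t)=\infty$. Define $V'$ as the inverse of the increasing bijection $y\mapsto\int_0^y\rmd t/w(|t|)$ of $\R$. Then $V''=w(|V'|)\le\ell(|V'|)$ and $V$ is strongly convex, so it can be normalized. Moreover $(\log V')'=w(V')/V'\to\infty$ at $+\infty$. Since $V(t+1)\ge V(t)+V'(t)$, we get $\lambda=\infty$. No $\gamma>0$ satisfies \eqref{eq:necessary}. \qed

\section{Proofs of the lemmas}

The proofs of Lemmas~\ref{lem:l0l1} and~\ref{lem:family} compare $\pi$ with its translates. When $\nabla^2V\preceq\beta I$, this is a known way to show that the score is sub-Gaussian; see \cite{AC}. Under the same condition, \cite{LGLN} bounds $\mu[\|\nabla V\|]$ in terms of $\KL(\mu\mid\pi)$. Here the translations have length at most $r$, and the curvature term stays inside the exponential.

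\subsection{Proof of Lemma~\ref{lem:l0l1}}

If $L_1=0$, then $H\le L_0$ and we take $f_0=0$. Let $L_1>0$. The function $u=L_0+L_1\|\nabla V\|$ is locally Lipschitz. By \eqref{eq:l0l1}, its derivative along any unit-speed segment is at most $L_1u$ almost everywhere. As in \cite{Zhang,SKR}, Gr\"onwall's inequality gives $u(y)\le e\,u(x)$ for $\|y-x\|\le1/L_1$. Hence $H\le eu$.

Let $s=1/(2eL_1)\le r$, and let $h$ be uniform in the ball of radius $s$ around the origin. For $v\ne0$, this ball contains the ball of radius $s/2$ centered at $-sv/(2\|v\|)$, which has probability $2^{-d}$. Jensen's inequality on the smaller ball gives
\[
\E\,e^{-\langle v,h\rangle}\ge2^{-d}e^{s\|v\|/2},
\]
and this also holds for $v=0$. By \eqref{eq:taylor},
\[
1=\E\int e^{-V(x+h)}\rmd x\ge2^{-d}\,\pi\Big[\exp\Big(\frac s2\|\nabla V\|-\frac{s^2}2H\Big)\Big].
\]
Our choice of $s$ gives $\frac{s^2}2H\le\frac12es^2L_0+\frac s4\|\nabla V\|$. Therefore
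\[
f_0=\frac s4\|\nabla V\|-\frac12es^2L_0-d\log2
\]
satisfies $\pi[e^{f_0}]\le1$. Solving for the gradient norm gives $L_1\|\nabla V\|=L_0+8eL_1^2(f_0+d\log2)$. Thus
\[
H\le2eL_0+(8e^2\log2)\,dL_1^2+8e^2L_1^2f_0 .
\]
It remains to note that $2e\le6$, $8e^2\log2\le41$ and $8e^2\le60$. \qed

\subsection{Proof of Lemma~\ref{lem:groth}}

We follow the classical arcsine argument; see \cite{Nes}. By scaling, take $c=1$. Appending the coordinate $(1-\|F\|^2)^{1/2}$ to $F$ can only increase the left-hand side, so we may assume $\|F\|=1$. Let $(Y',F')$ be an independent copy of $(Y,F)$. For every $j\ge1$,
\[
\E\big[\langle Y,Y'\rangle\langle F,F'\rangle^j\big]=\big\|\E[Y\otimes F^{\otimes j}]\big\|^2\ge0 .
\]
The Taylor coefficients of $\arcsin t-t$ are nonnegative and summable. Hence
\[
\sum_l\|\E[Y_lF]\|^2=\E\big[\langle Y,Y'\rangle\langle F,F'\rangle\big]\le\E\big[\langle Y,Y'\rangle\arcsin\langle F,F'\rangle\big].
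\]
Let $\xi$ be an independent isonormal Gaussian process on the Hilbert space. For unit vectors, $\arcsin\langle F,F'\rangle=\kappa^2\,\E_\xi[\sgn\xi(F)\sgn\xi(F')]$. So the right-hand side equals
\[
\kappa^2\,\E_\xi\big\|\E[Y\sgn\xi(F)\mid\xi]\big\|^2 .
\]
Pairing with a unit vector shows that the inner norm is at most $m$. This proves the first inequality.

For the second, let $\zeta\sim\mathcal N(0,I_d)$ be independent of $Y$. Then $\E\|Y\|=\kappa\,\E|\langle Y,\zeta\rangle|\le\kappa m\,\E\|\zeta\|\le\kappa\sqrt d\,m$.

Finally take $X\sim\mu$, $Y=\nabla V(X)$ and $F=\Phi(X)$. Then $\|g_\mu\|_\cH\le\kappa Bm(\mu)+B\le BM$ and $\mu[\|\nabla V\|]\le\sqrt d\,M$. \qed

\subsection{Proof of Lemma~\ref{lem:family}}

We have $L>0$, since otherwise $V$ is affine and $e^{-V}$ is not integrable. Let $s=\min\{r,\sqrt{8K/L}\}$. For a unit vector $u$, \eqref{eq:taylor} gives
\[
1=\int e^{-V(x\pm su)}\rmd x\ge\pi\Big[\exp\Big(\mp s\langle\nabla V,u\rangle-\frac{s^2}2H\Big)\Big].
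\]
Adding the two inequalities shows that
\[
f_u=s|\langle\nabla V,u\rangle|-\frac{s^2}2H-\log2
\]
satisfies $\pi[e^{f_u}]\le1$. Let $\mathcal S$ be a $\frac12$-net of the unit sphere with at most $5^d$ points, and put $\cF=\{f_0\}\cup\{f_u:u\in\mathcal S\}$.

Suppose that $\mu[f]\le3K$ for all $f\in\cF$. The function $f_0$ gives $\mu[H]\le a+3bK=L$. For $u\in\mathcal S$, since $\log2\le K$, the function $f_u$ then gives
\[
\mu\big[|\langle\nabla V,u\rangle|\big]\le\frac{4K}s+\frac{sL}2 .
\]
The left-hand side is a seminorm in $u$, and it is finite everywhere because $\mathcal S$ spans $\R^d$. Every unit vector is within distance $\frac12$ of $\mathcal S$, so $m(\mu)\le4K/s+sL/2+m(\mu)/2$. Therefore
\[
m(\mu)\le\frac{8K}s+sL\le4\sqrt{2KL}+\frac{8K}r .
\]
Since $4\sqrt2\,\kappa\le8$ and $8\kappa\le11$, we conclude that $1+\kappa m(\mu)\le M$. \qed

\end{document}
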